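\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathcal Z}
\newcommand{\T}{\mathcal T}
\newcommand{\tphi}{\tilde\phi}
\newcommand{\bmu}{\bar\mu}
\allowdisplaybreaks

\begin{document}

\title{Global Convergence and Superconvergence of One-Newton-Step Model Predictive Control for Convex Constrained Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We develop a model predictive control (MPC) algorithm that takes one full Newton step per sample, for time-varying linear systems with linear or convex quadratic costs and hard convex constraints on states and inputs. We assume bounded data, uniform controllability, self-concordant barriers, an exact preview of $M$ stages, and a known trajectory that meets the constraints with a uniform margin. No guess of the solution is needed, and the data need not vary slowly. The algorithm lowers the barrier weight of each stage as that stage moves from the end of the horizon to the front. For $M$ above a constant, we prove that the closed loop is feasible and that its cost per stage exceeds the full-horizon optimum by $O(1/M)$, or by $O(1/M^2)$ if the costs are strongly convex in the state. If the costs are strongly convex and the constraints are polyhedral and satisfy a stabilizability condition at the solution, then every stage is within $O(e^{-cM})$ of the solution, without strict complementarity. For this class, the superconvergence that Na and Anitescu established locally for equality-constrained problems therefore holds globally. Up to constants, including the one in the exponent, no controller with the same preview has better worst-case rates, whatever its computing power.
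\end{abstract}

\section{Introduction}\label{sec:1}

\IEEEPARstart{M}{odel} predictive control (MPC) replaces a long-horizon decision problem by a sequence of short ones. It is used above all when states and inputs must respect hard limits. We study the convex form of the long-horizon problem,
\begin{equation}\label{pro:1}
\begin{aligned}
\min_{z}\ \ & J(z)=\sum_{k=0}^{N-1}g_k(z_k),\qquad g_k(z_k)=\tfrac12 z_k^\top Q_kz_k+q_k^\top z_k,\\
\text{s.t.}\ \ & x_{k+1}=A_kx_k+B_ku_k+d_k,\quad 0\le k\le N-2,\qquad x_0=\bar x_0,\\
& z_k=(x_k;u_k)\in\Z_k,\quad 0\le k\le N-1,
\end{aligned}
\end{equation}
where $x_k\in\mathbb R^{n_x}$ is the state, $u_k\in\mathbb R^{n_u}$ is the control, $Q_k\succeq0$, and $\Z_k$ is compact and convex. The case $Q_k=0$ is allowed, so other convex costs can be included through epigraph variables. We denote a solution by $z^\star$.

The data arrive as a stream. A controller has \emph{preview} $M$ if it chooses $u_\tau$ from the data of the stages $k<\tau+M$. If $\hat z$ is its closed-loop trajectory, its \emph{regret} is $J(\hat z)-J(z^\star)$.

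There is often no time to solve even an $M$-stage problem between two samples. Online methods therefore shift the previous plan and improve it by one or a few Newton steps \cite{Diehl,WangBoyd}. Na and Anitescu \cite{NaAnitescu} showed that one step per shift can track the full-horizon solution with an error that is exponentially small in $M$, a phenomenon they named \emph{superconvergence}. Their theorem allows nonlinear dynamics, but it is local. Every new stage must arrive with a primal-dual guess that is already close to the unknown solution. The theorem also excludes inequality constraints, needs a long lag between shifts, and loses accuracy at both ends of the horizon. Global convergence and inequality constraints are listed there as open problems. Both matter for the same reason: a large change in a reference or a price moves the solution, and its active set, far from any available guess.

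In this work, we resolve these questions for Problem \eqref{pro:1}. We assume bounded data, controllability, self-concordant barriers, and a known trajectory that is feasible with a uniform margin. We show that \emph{one Newton step per sample attains the best worst-case rate that the preview permits}. There are three rates, for three nested classes of problems.
\begin{center}
\begin{tabular}{c|l|c}
\hline
Class & Additional hypothesis & Regret per stage\\
\hline
I & none & $O(1/M)$\\
II & costs strongly convex in the state & $O(1/M^2)$\\
III & strongly convex costs, polyhedral constraints, Assumption \ref{ass:cq} & $O(e^{-cM})$\\
\hline
\end{tabular}
\end{center}
In Class III, the error $\|\hat z_k-z_k^\star\|$ is also exponentially small at every stage, including the first and the last. Here $z^\star$ solves the problem with hard constraints, not a smoothed version of it. In Classes I and II the active constraints may be arbitrarily degenerate. In Class I, standard MPC with exact solves can have a regret per stage that does not tend to zero with $M$ (Remark \ref{rem:exact}). Since our dynamics are linear, these results do not contain the local theorem of \cite{NaAnitescu}.

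The key ingredient is an observation of \cite{NaAnitescu}: each stage is ``scanned'' by many Newton steps before its control is applied. We spend these scans on following a central path. A stage enters the horizon carrying only a barrier term, and its barrier weight falls at every shift. Different stages are thus at different points of the path, and a single Newton step advances all of them.

The usual interior-point analysis does not cover this scheme, because the barrier weights within one Newton system can differ by a factor that is exponential in $M$. We prove instead that, near a stage with weight $\mu$, the Newton step is localized on a length of order $\mu^{-1}$, $\mu^{-1/2}$, or $1$ in the three classes. The weight can be reduced by a constant factor over each such length, and this gives the three rates.

\vskip2pt
\noindent{\bf Relationship to real-time iteration (RTI) and online control algorithms:}
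\begin{enumerate}[label=(\alph*),topsep=0pt]
\item Analyses of RTI and time-distributed optimization \cite{Diehl,Zavala,Liao} need a good initial point, small parameter changes, or enough iterations per sample. Na \cite{Na} added a line search and proved that the KKT residuals of the subproblems tend to zero from any initial point. That result does not concern the dependence on $M$ of the distance to the full-horizon solution.

\item Wang and Boyd \cite{WangBoyd} found by experiment that a few Newton steps with a fixed barrier weight give good control. Feller and Ebenbauer \cite{Feller} proved stability for such iterations with relaxed barriers. Leung et al.\ \cite{Leung} keep the interior-point work small by modifying the reference. We borrow the recentered barrier from Wills and Heath \cite{Wills}. Barrier terms that are stronger late in the horizon appear in the tightening schemes of \cite{Zanelli,Baumgartner}, where stability is the object of study. Following a slowly reweighted barrier problem with one Newton step per round is known from online learning \cite{Abernethy}.

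\item Exponential accuracy under inequality constraints is known when the subproblems are solved exactly and the sensitivity decays exponentially \cite{Xu,LinHu}. Such decay follows from uniform second-order and constraint qualification conditions \cite{Shin}. With exact solves, a competitive ratio $1+O(1/M)$ is known for online optimization with switching costs \cite{LinLiu,LinGoel}, and linear discounting gives near-optimal average cost for periodic operation \cite{Schwenkel}.

\item Li, Chen, and Li \cite{LiChen} obtained a global, exponentially small regret with little computation, by spreading the iterations of an offline gradient method along the preview. We use the same pipelining idea. Their system is time invariant and has no inequality constraints, and their costs are smooth and strongly convex.
\end{enumerate}
To our knowledge, no earlier method with one linear system per sample has a global guarantee against the full-horizon optimum under hard constraints and arbitrarily varying data.

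\vskip2pt
\noindent{\bf Structure of the paper:} Section \ref{sec:2} states the assumptions, and Section \ref{sec:3} presents the algorithm. Section \ref{sec:4} contains the convergence analysis, whose main result is Theorem \ref{thm:rate}. Section \ref{sec:5} gives the lower bounds, and Section \ref{sec:6} concludes. The proofs for Sections \ref{sec:2} and \ref{sec:4} are in the appendices.

\vskip2pt
\noindent{\bf Notations:} Intervals such as $[n_1,n_2)$ are sets of integers, and $\vee$, $\wedge$ denote maximum and minimum. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_Q^2=v^\top Qv$. A superscript $*$ marks a dual norm. A stage vector is partitioned as $v=(v^x;v^u)$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the constants in Section \ref{sec:2}, and not on $N$, $M$, or the dimensions.

\section{Preliminaries}\label{sec:2}

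In this section, we state the assumptions, define the three classes, and record two elementary lemmas.

A convex $C^3$ function $F$ on the interior of a convex body $\Z$ is \emph{self-concordant} if it tends to infinity at the boundary and $|D^3F[v,v,v]|\le2(D^2F[v,v])^{3/2}$. Adding a convex quadratic preserves this property. For a self-concordant $\phi$ we write $\|v\|_z=\|v\|_{\nabla^2\phi(z)}$. We call $\phi$ a \emph{$\nu$-barrier} if $\|\nabla\phi(z)\|_z^*\le\sqrt\nu$ everywhere. The logarithmic barrier of $\nu$ linear inequalities is an example.

\begin{assumption}[Upper boundedness condition]\label{ass:bound}
There are constants $\Upsilon,\nu\ge1$ such that, for every $k$, the set $\Z_k$ lies in the ball of radius $\Upsilon$ about the origin, a $\nu$-barrier $\phi_k$ of $\Z_k$ is given, and $\|A_k\|\vee\|B_k\|\vee\|Q_k\|\vee\|q_k\|\le\Upsilon$.
\end{assumption}

\begin{assumption}[Controllability condition]\label{ass:control}
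There are an integer $t\ge1$ and a constant $\gamma_C>0$ such that $\Xi_k\Xi_k^\top\succeq\gamma_CI$ whenever $k+t\le N-1$, where
\[
\Xi_k=\begin{pmatrix}B_{k+t-1}&A_{k+t-1}B_{k+t-2}&\cdots&A_{k+t-1}\cdots A_{k+1}B_k\end{pmatrix}.
\]
\end{assumption}

\begin{assumption}[Safe trajectory]\label{ass:safe}
There are a constant $\sigma>0$ and a feasible trajectory $z^\circ$ such that $\Z_k$ contains the ball of radius $\sigma$ about $z_k^\circ$ for every $k$. The point $z^\circ_k$ is supplied with the data of stage $k$.
\end{assumption}

Assumption \ref{ass:control} concerns the unconstrained system only. Assumption \ref{ass:safe} is a uniform Slater condition, and $z^\circ$ serves as the usual terminal target of MPC. Unlike the guess in \cite{NaAnitescu}, it has no relation to the costs and may be far from $z^\star$. For example, $z^\circ=0$ can be used if $\bar x_0=0$, $d_k=0$, and the origin is uniformly interior to the sets $\Z_k$.

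For the exponential rate we need a constraint qualification, which is imposed at the solution only.

\begin{assumption}[Stabilizability along the nearly active constraints]\label{ass:cq}
Each $\Z_k$ is defined by at most $\nu$ inequalities $c_{k,i}^\top z\le b_{k,i}$ with $\|c_{k,i}\|=1$, and $\phi_k$ is their logarithmic barrier. Let
\[
\T_k=\{v:\ c_{k,i}^\top v=0\text{ for all $i$ with }b_{k,i}-c_{k,i}^\top z_k^\star\le\sigma\}.
\]
There is a constant $\rho\in(0,1)$ such that, for every $k\in[1,N)$ and $\xi\in\mathbb R^{n_x}$, there are vectors $v_j\in\T_j$, $j\in[k,N)$, with
\[
v_k^x=\xi,\qquad v_{j+1}^x=A_jv_j^x+B_jv_j^u,\qquad\|v_j\|\le\Upsilon\rho^{j-k}\|\xi\|.
\]
\end{assumption}

\begin{definition}[Problem classes]\label{def:class}
\emph{Class I} consists of the problems satisfying Assumptions \ref{ass:bound}--\ref{ass:safe}. Such a problem is in \emph{Class II} if $v^\top Q_kv\ge\alpha\|v^x\|^2$ for all $k,v$ and a constant $\alpha>0$. It is in \emph{Class III} if $Q_k\succeq\alpha I$ for all $k$ and Assumption \ref{ass:cq} holds. We attach to the three classes the exponents $\beta=1$, $\beta=1/2$, and $\beta=0$.
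\end{definition}

\begin{remark}\label{rem:cq}
Assumption \ref{ass:cq} does not require strict complementarity, and the algorithm does not need to know the spaces $\T_k$. Suppose the plant is uniformly exponentially stable and only the inputs are constrained, to polytopes, with a large redundant box on the state. Then the assumption holds with $v_j^u=0$, however long the inputs saturate. On the other hand, an active constraint on $x_k$ alone violates it. Such constraints are covered by Classes I and II.
\end{remark}

We associate a multiplier $\lambda_k$ with the equation for $x_{k+1}$ and a multiplier $\lambda_{-1}$ with the initial condition. We always set $\lambda_{N-1}=0$ and omit the terms that contain it. With $G$ the Jacobian of the equality constraints,
\[
(G^\top\lambda)_k=(\lambda_{k-1}-A_k^\top\lambda_k;\ -B_k^\top\lambda_k).
\]
If $v_{k+1}^x=A_kv_k^x+B_kv_k^u$, then $(G^\top\lambda)_k^\top v_k=\lambda_{k-1}^\top v_k^x-\lambda_k^\top v_{k+1}^x$. For any scalars $w_k$, summation by parts then gives
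\begin{equation}\label{equ:parts}
\sum_{k=n_1}^{n_2-1}w_k(G^\top\lambda)_k^\top v_k=\sum_{k=n_1+1}^{n_2-1}(w_k-w_{k-1})\lambda_{k-1}^\top v_k^x+w_{n_1}\lambda_{n_1-1}^\top v_{n_1}^x-w_{n_2-1}\lambda_{n_2-1}^\top v_{n_2}^x .
\end{equation}

\begin{lemma}[Multiplier bound]\label{lem:mult}
Suppose Assumptions \ref{ass:bound} and \ref{ass:control} hold, and either $n_2-n_1\ge t$ or $n_2=N$. Then, for every $\lambda$ and every $k\in[n_1,n_2]$,
\[
\|\lambda_{k-1}\|\le C\sum_{j\in[n_1,n_2),\ |j-k|\le t}\|(G^\top\lambda)_j\|.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

Following \cite{Wills}, we recenter each barrier at the safe trajectory:
\[
\tphi_k(z)=\phi_k(z)-\nabla\phi_k(z_k^\circ)^\top z .
\]

\begin{lemma}[Recentered barrier]\label{lem:barrier}
Suppose Assumptions \ref{ass:bound} and \ref{ass:safe} hold. Let $z\in\operatorname{int}\Z_k$ and $r=\|z-z_k^\circ\|_z$. Then
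\begin{enumerate}[label=(\alph*),topsep=1pt]
\item $c\|v\|\le\|v\|_z\le C(1+r)\|v\|$ for all $v$;
\item $\|\nabla\tphi_k(z)\|_z^*\le C$, \ $\|\nabla\tphi_k(z)\|\le Cr$, \ and $\nabla\tphi_k(z)^\top(z-z_k^\circ)\ge r^2/(1+r)$;
\item $\nabla\tphi_k(z)^\top(z'-z)\le C-\|z'-z\|_z$ for all $z'\in\Z_k$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

\section{Fast Online MPC Strategy with an Aging Barrier}\label{sec:3}

The algorithm works in rounds $\tau$, one per sample. The receding horizon of round $\tau$ is $[n_1,n_2)$, where
\[
n_1=\tau\vee0,\qquad n_2=(\tau+M)\wedge N.
\]
In the rounds with $\tau<0$ the horizon fills up and no control is applied.

\begin{definition}[Age and barrier weight]\label{def:age}
The \emph{age} of stage $k$ in round $\tau$ is $(\tau+M-k)\wedge M$. Given a parameter $\eta\in(0,1)$, let $\mu(a)=1$ for $a\le t$, and for $a\ge t$ let
\begin{equation}\label{equ:mu}
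\mu(a)=\begin{cases}\big(1+\beta\eta(a-t)\big)^{-1/\beta},&\beta\in\{1,1/2\},\\ e^{-\eta(a-t)},&\beta=0.\end{cases}
\end{equation}
A stage $k$ of age $a$ has \emph{barrier weight} $\mu_k=\mu(a)$ and \emph{length scale} $\ell_k=\mu_k^{-\beta}\ge1$.
\end{definition}

The age plays the role of the number of scans in \cite{NaAnitescu}. For $a\ge t$, the function \eqref{equ:mu} solves $\mu'=-\eta\mu^{1+\beta}$. Hence, for all $a$,
\begin{equation}\label{equ:slow}
0\le\log\frac{\mu(a)}{\mu(a+1)}\le\eta\,\mu(a)^\beta .
\end{equation}

With $\bmu_k=1-\mu_k$, we define the stage objective and the stage residual by
\[
F_k=\bmu_kg_k+\mu_k\tphi_k,\qquad R_k=\nabla F_k(z_k)+(G^\top\lambda)_k .
\]
The subproblem of round $\tau$ minimizes $\sum_{k\in[n_1,n_2)}F_k(z_k)$ subject to the dynamics, the current state $x_{n_1}$, and, if $n_2<N$, the terminal condition $x_{n_2}=x_{n_2}^\circ$. At a feasible point, its Newton system is
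\begin{equation}\label{equ:newton}
\begin{aligned}
&\nabla^2F_k(z_k)\Delta z_k+(G^\top\Delta\lambda)_k=-R_k,&&k\in[n_1,n_2),\\
&\Delta x_{n_1}=0,\qquad\Delta x_{k+1}=A_k\Delta x_k+B_k\Delta u_k,&&k\in[n_1,n_2\wedge(N-1)),
\end{aligned}
\end{equation}
where $\Delta x_{n_2}=0$ if $n_2<N$, and $\Delta\lambda_{N-1}=0$ otherwise. Algorithm \ref{alg:1} takes this step in full, with no line search.

\begin{algorithm}[ht]
\caption{Fast Online MPC Strategy with an Aging Barrier}\label{alg:1}
\begin{algorithmic}[1]
\STATE Input: receding-horizon length $M$, controllability index $t$, exponent $\beta$, parameter $\eta$;
\STATE Initialize $z_k=z_k^\circ$ when stage $k$ arrives, and set all multipliers to zero;
\FOR{$\tau=t-M+1,\ldots,N-1$}
\STATE Set $n_1$, $n_2$, and the weights $\mu_k$ as above;
\STATE Solve \eqref{equ:newton};
\STATE Set $z_k\leftarrow z_k+\Delta z_k$ for $k\in[n_1,n_2)$, and $\lambda_k\leftarrow\lambda_k+\Delta\lambda_k$ for $k\in[n_1-1,n_2)$;
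\STATE If $\tau\ge0$, apply $u_\tau$ and output $\hat z_\tau=z_\tau$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

It is convenient to regard $z$ as a full-horizon vector. It consists of the applied stages $k<n_1$, the current plan, and $z^\circ_k$ for $k\ge n_2$. By \eqref{equ:newton}, this vector satisfies the dynamics after every round. In particular, $\hat z$ is the actual closed-loop trajectory.

\begin{remark}[Overhead]
The Schur complement of \eqref{equ:newton} is block tridiagonal. A round therefore costs $O(M(n_x+n_u)^3)$ flops and at most $M$ evaluations of barrier derivatives, the same as one iteration in \cite{WangBoyd}. Fewer than $M$ such rounds precede time $0$. No subproblem is solved to optimality, not even the first.
\end{remark}

\begin{remark}[Comparison with the lag-$L$ strategy]
In \cite{NaAnitescu}, a new stage is harmless because its guess is nearly optimal for the true cost. Here it is harmless because $z_k^\circ$ exactly minimizes $\tphi_k$, which is the whole objective of a new stage. The true cost is then introduced in increments of size $O(\eta)$, however much it differs from the costs of earlier stages. The lag is one, and no iterate is discarded.
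\end{remark}

\section{Global Convergence Analysis}\label{sec:4}

Throughout this section, the problem belongs to one of the three classes and $\beta$ is the exponent of that class. We assume $\eta\le\eta_0$, where $\eta_0\le1/(16t)$ is a small constant that the proofs reduce finitely many times. We also assume
\begin{equation}\label{equ:M}
4t+2/\eta\le M\le N,
\end{equation}
which implies $\mu(M)\le1/2$. The constants $c,C$ do not depend on $\eta$ unless we say so. The analysis has three steps.
\begin{enumerate}[label=(\alph*),topsep=1pt]
\item We show that an iterate whose residual is small at each stage has bounded multipliers and stays away from the boundary.
\item We use these bounds to localize the Newton step, and conclude that the residuals remain small in every round.
\item We convert the stagewise residual bounds into bounds on the regret and on the tracking error.
\end{enumerate}

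\subsection{Uniform bounds for centered iterates}\label{sec:4.1}

The function $F_k/\mu_k$ is self-concordant. Its local norm at $z_k$ is given by $\|v\|_{[k]}^2=\|v\|_{z_k}^2+(\bmu_k/\mu_k)\|v\|_{Q_k}^2$, so that
\begin{equation}\label{equ:norm}
\mu_k\|v\|_{[k]}\le\mu_k\|v\|_{z_k}+\sqrt{\mu_k\bmu_k}\,\|v\|_{Q_k}.
\end{equation}
We let $h_k=1$ in Classes I and II, and $h_k=\sqrt{\mu_k}$ in Class III.

\begin{definition}[Centered pair]\label{def:centered}
Let $n\in[t,N]$, and let $\mu_0,\ldots,\mu_{n-1}\in(0,1]$ be any weights with $|\log(\mu_k/\mu_{k-1})|\le\eta$. A pair $(z,\lambda)$ is \emph{centered on $[0,n)$} if the following hold.
\begin{enumerate}[label=(\alph*),topsep=1pt]
\item The trajectory $z$ is feasible, with $z_k\in\operatorname{int}\Z_k$ for all $k$. For $k\ge n$, we have $z_k=z_k^\circ$ and $\lambda_k=0$.
\item For $k<n$, we can write $R_k=e_k+p_k$, where
\[
\|e_k\|_{[k]}^*\le\sqrt\eta\,\frac{\mu_k}{\ell_k},\qquad\|p_k\|\le\eta^{1/4}h_k,\qquad p_k=0\ \text{ if }\ \mu_k>1/2 .
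\]
\end{enumerate}
\end{definition}

This splitting is analogous to the two errors of \cite{NaAnitescu}. The \emph{algorithmic error} $e_k$ is the remainder of the Newton step. The \emph{perturbation error} $p_k$ arises because $\lambda_k$ is updated once more after stage $k$ has been applied.

\begin{lemma}[Uniform bounds]\label{lem:bounds}
If $(z,\lambda)$ is centered on $[0,n)$, then $\|\lambda_k\|\le C$ for all $k$, and $\mu_k\|v\|_{z_k}\le C\|v\|$ for all $v$ and $k<n$. If, in addition, $n<N$ and $\mu_k=1$ on $[n-t,n)$, then $\|\lambda_{n-1}\|\le C\sqrt\eta$.
\end{lemma}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

The last bound says that the terminal condition exerts little force, so that moving it by one stage is a small perturbation. The next lemma is a stagewise version of the duality gap bound on the central path.

\begin{lemma}[Stagewise duality gap]\label{lem:gap}
Let $(z,\lambda)$ be centered on $[0,n)$, and let $y=z^\star-z$. Then, for $k<n$,
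\begin{equation}\label{equ:gap}
g_k(z_k)-g_k(z_k^\star)+\tfrac14\|y_k\|_{Q_k}^2\le C\mu_k+(G^\top\lambda)_k^\top y_k-p_k^\top y_k .
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

In Class III, we must transfer Assumption \ref{ass:cq} from the solution to the iterates.

\begin{lemma}[Curvature in tangent directions]\label{lem:tangent}
In Class III, there is a multiplier $\lambda^\star$ with $\|\lambda_k^\star\|\le C$ and
\begin{equation}\label{equ:kkt}
\big(\nabla g_k(z_k^\star)+(G^\top\lambda^\star)_k\big)^\top(z'-z_k^\star)\ge0\qquad\text{for all $k$ and all }z'\in\Z_k .
\end{equation}
Moreover, let $(z,\lambda)$ be centered on $[0,n)$, with $n=N$ or $\mu_{n-1}=1$, and let $y=z^\star-z$. Then, for $k<n$,
\begin{gather}
\tfrac\alpha8\|y_k\|^2\le C\mu_k+\big(G^\top(\lambda-\lambda^\star)\big)_k^\top y_k,\label{equ:mono}\\
\|v\|_{z_k}\le C\|v\|\quad\text{for all }v\in\T_k.\label{equ:tangent}
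\end{gather}
\end{lemma}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

\subsection{One-step error recursion}\label{sec:4.2}

We measure the Newton step at stage $k$ by $\delta_k=\|\Delta z_k\|_{[k]}$, where the norm is taken before the step and with the weights of the current round. We measure the distance between stages in units of the local length scale:
\[
D(j,k)=D(k,j)=\sum_{i=j+1}^{k}\frac1{\ell_i}\qquad(j\le k).
\]

\begin{theorem}[Localization of the Newton step]\label{thm:step}
Suppose that, after round $\tau-1$, the pair $(z,\lambda)$ is centered on $[0,(\tau-1+M)\wedge N)$ with $p_k=0$ for $k\ge\tau-1$. Then the system \eqref{equ:newton} of round $\tau$ has a unique solution. For a constant $\gamma>0$ and every $j\in[n_1,n_2)$,
\begin{equation}\label{equ:local}
\sum_{k\in[n_1,n_2)}e^{-\gamma D(j,k)}\delta_k^2\le\frac{C\eta}{\ell_j}.
\end{equation}
If $\tau\ge1$, then also $\|\Delta\lambda_{\tau-1}\|\le C\sqrt\eta\,h_\tau$.
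\end{theorem}
\begin{proof}See Appendix \ref{app:C}.\end{proof}

Theorem \ref{thm:step} takes the place of the decay of the KKT inverse in \cite{NaAnitescu}. Here the decay length varies along the horizon, and in Classes I and II it grows with the age. The total Newton decrement is not used. The step is small at each stage, and this is enough for quadratic convergence stage by stage.

\begin{theorem}[Stability]\label{thm:stable}
Algorithm \ref{alg:1} is well defined. After every round $\tau$, the pair $(z,\lambda)$ is centered on $[0,n_2)$ with $p_k=0$ for $k\ge\tau$.
\end{theorem}
\begin{proof}See Appendix \ref{app:C}.\end{proof}

\subsection{Global convergence rate}\label{sec:4.3}

We can now state the main result.

\begin{theorem}[Global convergence rate]\label{thm:rate}
Let Problem \eqref{pro:1} belong to one of the classes of Definition \ref{def:class}, and run Algorithm \ref{alg:1} with the exponent $\beta$ of that class. There is $\eta_0>0$, depending only on the constants of the class, with the following property. For each $\eta\in(0,\eta_0]$ there is $C_\eta$, depending only on those constants and on $\eta$, such that, whenever $4t+2/\eta\le M\le N$, the closed-loop trajectory is feasible and
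\[
\frac{J(\hat z)-J(z^\star)}{N}\le\begin{cases}C_\eta/M&\text{in Class I},\\ C_\eta/M^2&\text{in Class II},\\ C_\eta\,e^{-\eta M}&\text{in Class III}.\end{cases}
\]
In Class III, moreover,
\begin{equation}\label{equ:super}
\max_{0\le k<N}\|\hat z_k-z_k^\star\|\le C_\eta\,e^{-\eta M/2}.
\end{equation}
\end{theorem}

\noindent{\bf\textit{Proof idea}}. In each class, the regret per stage is $O(\mu(M))$. In Class III, the perturbation errors are exponentially small, and both bounds follow by summing \eqref{equ:gap} and \eqref{equ:mono}. In Classes I and II, the perturbation errors are too large for this argument. We compare the cost of an applied stage with its average planned cost over the ages between $M/2$ and $M$. The planned costs are nearly optimal by Lemma \ref{lem:gap}, and the later revisions of the plan cost little by Theorem \ref{thm:step}.

\begin{proof}See Appendix \ref{app:D}.\end{proof}

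\begin{remark}[Result comparison]
By Remark \ref{rem:cq}, the bound \eqref{equ:super} applies to every uniformly stable and controllable plant with strongly convex quadratic costs and polytopic input constraints that satisfies Assumptions \ref{ass:bound} and \ref{ass:safe}. It holds for all bounded sequences of references and previewed disturbances. The rate of Class I could also be reached in a cruder way, by solving independent blocks that start and end on $z^\circ$. That scheme can lose a constant at every junction, so it does not give the rates of Classes II and III.
\end{remark}

\section{Examples}\label{sec:5}

In this section, we use examples with a scalar state to show that the rates in Theorem \ref{thm:rate} cannot be improved. A controller here may be randomized, may know $N$, and may use unlimited computation. It must keep the trajectory feasible. Part (c) below is in the spirit of the lower bound in \cite{LiChen}.

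\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute values of the constants in Section \ref{sec:2} for which the following holds, for all $N>M\ge1$ and every controller with preview $M$.
\begin{enumerate}[label=(\alph*),topsep=1pt]
\item On some problem in Class I, the expected regret is at least $\lfloor N/(M+1)\rfloor$.
\item On some problem in Class II, the expected regret is at least $\lfloor N/(M+1)\rfloor/(2M)$.
\item On some problem in Class III with $M+1$ stages, $\mathbb E|\hat u_0-u_0^\star|\ge3^{-M}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a), (b). Take a state $x$ and two inputs $u,s$, with
\[
x_{k+1}=x_k+u_k,\qquad x_0=0,\qquad\Z_k=\{|x|\le1,\ |u|\le s\le3\},\qquad z_k^\circ=(0,0,2).
\]
Every stage has the cost $\alpha x^2/2$, where $\alpha=0$ for (a) and $\alpha=1$ for (b). Form $\lfloor N/(M+1)\rfloor$ disjoint blocks $[j,j+M]$. In each block, add the cost $s$ at the stages strictly between $j$ and $j+M$, and add the cost $\varsigma x$ at stage $j+M$. Here $\varsigma=\pm1$ is a fair sign, drawn independently for each block.

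The cost of a block is at least $\sum_{j<k<j+M}|u_k|+\varsigma x_{j+M}\ge\varsigma x_{j+1}$. The sign is not visible at time $j$, so it is independent of $x_{j+1}$. Thus the controller has nonnegative expected cost. With the signs known, one can move to $x_{j+1}=-\varsigma\omega$, stay there, and return to zero with $u_{j+M}$. This costs $\alpha M\omega^2/2-\omega$ per block. Take $\omega=1$ for (a) and $\omega=1/M$ for (b). The claims then hold on average over the signs, and hence for some choice of signs.

(c). Take $x_{k+1}=x_k+u_k$, $x_0=0$, $\Z_k=[-3,3]^2$, $z^\circ=0$, and $g_k=(x^2+u^2)/2$, with $\varsigma x$ added at stage $M$. The unconstrained solution satisfies $x_{k+1}=3x_k-x_{k-1}$ for $1\le k<M$, and $2x_M-x_{M-1}=-\varsigma$. Hence $x_1,\ldots,x_M$ have one sign, $|x_k|\le|x_{k+1}|\le3|x_k|$ for $1\le k<M$, and $1/2\le|x_M|\le1$. Every constraint has slack at least $2$, so this is $z^\star$, and Assumption \ref{ass:cq} holds with $\sigma=1$. We get $|u_0^\star|\ge3^{1-M}/2\ge3^{-M}$. The sign of $u_0^\star$ is $-\varsigma$, which is not visible at time $0$.
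\end{proof}

\begin{remark}[Exact MPC can have linear regret]\label{rem:exact}
Solving the unweighted subproblems exactly does not achieve the rate of Class I. Failures of this kind are known \cite{LinLiu,Muller}, and the following instance satisfies our assumptions uniformly in $M$. Let $A=-(1+1/M)$, $x_{k+1}=Ax_k+u_k$, $x_0=1/2$, and
\[
g_k=s+2\big(x-(Ax+u)\big),\qquad\Z_k=\{|x|\le1,\ |Ax+u|\le1,\ |u|\le s\le4\},\qquad z_k^\circ=\big(\tfrac12,\tfrac{1-A}2,3\big).
\]
With $s=|u|$, an $M$-stage plan that ends at the state $\zeta$ costs $\sum|u_k|+2x_\tau-2\zeta$. Since $|A|>1$, the unique cheapest plan for a given $\zeta$ uses only its first input, and it sets $x_{\tau+1}=\zeta A^{1-M}$. Our terminal condition gives $\zeta=1/2$, and a free terminal state gives $\zeta=1$. In both cases, $|u_\tau|=|1-A|\,|\zeta A^{1-M}|\ge1/e$ for $1\le\tau<N-M$. Moving to zero and staying there costs at most $2$ in total. The regret of exact MPC is therefore at least $(N-M-1)/e-3$.
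\end{remark}

\section{Conclusion}\label{sec:6}

In this paper, we analyze an MPC strategy for convex constrained problems that takes one full Newton step per sample and lets the barrier weight of each stage decrease with its age. Under boundedness, controllability, and a known safe trajectory, its regret per stage has the optimal order $1/M$. The order is $1/M^2$ for costs that are strongly convex in the state. With strongly convex costs and a constraint qualification at the solution, the strategy is superconvergent at every stage. None of these results needs a guess of the solution or slowly varying data.

We note several limitations. The admissible $\eta$ depends on the problem constants, and our proofs give a conservative value that we have not tested numerically. The class must be known in order to choose $\beta$, although a slower schedule is always valid because the classes are nested. A schedule that adapts to the observed step sizes would remove both restrictions. As in \cite{NaAnitescu}, the preview is exact, so unforeseen disturbances are not covered. Finally, the analysis uses linear dynamics and convexity throughout, and it does not address global convergence for nonconvex problems.

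\appendices

\section{Proofs of Results in Section \ref{sec:2}}\label{app:A}

We use the following standard facts \cite[Sections 4.1--4.2]{Nesterov}. Let $F$ be self-concordant on $\operatorname{int}\Z$, let $\phi$ be a $\nu$-barrier of $\Z$, and let $z\in\operatorname{int}\Z$.
\begin{enumerate}[label=(P\arabic*),topsep=1pt]
\item If $\delta=\|v\|_{\nabla^2F(z)}<1$, then $z+v\in\operatorname{int}\Z$ and $(1-\delta)^2\nabla^2F(z)\preceq\nabla^2F(z+v)\preceq(1-\delta)^{-2}\nabla^2F(z)$.
\item If $z'\in\operatorname{int}\Z$ and $r=\|z'-z\|_z$, then $(\nabla\phi(z')-\nabla\phi(z))^\top(z'-z)\ge r^2/(1+r)\ge r-1$.
\item If $z'\in\Z$, then $\nabla\phi(z)^\top(z'-z)\le\nu$. If this product is nonnegative, then $\|z'-z\|_z\le\nu+2\sqrt\nu\le3\nu$.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:mult}}

Write $f_j=(G^\top\lambda)_j$, so that $\lambda_{j-1}=A_j^\top\lambda_j+f_j^x$ and $B_j^\top\lambda_j=-f_j^u$. If $n_2=N$ and $k\ge N-t$, the claim follows from the first recursion and $\lambda_{N-1}=0$.

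Otherwise, let $i=k\wedge(n_2-t)$. Then $[i,i+t)\subseteq[n_1,n_2)$, $i\le k\le i+t$, and $i+t\le N-1$. Let $S=\sum_{j\in[i,i+t)}\|f_j\|$. By the first recursion, each block $B_j^\top A_{j+1}^\top\cdots A_{i+t-1}^\top\lambda_{i+t-1}$ of $\Xi_i^\top\lambda_{i+t-1}$ differs from $B_j^\top\lambda_j=-f_j^u$ by at most $CS$. Assumption \ref{ass:control} gives $\|\lambda_{i+t-1}\|\le CS$. The first recursion then gives $\|\lambda_{k-1}\|\le CS$. \qed

\subsection{Proof of Lemma \ref{lem:barrier}}

We drop the index $k$.

(a) By (P1), $z\pm v\in\Z$ whenever $\|v\|_z\le1$. Hence $\|v\|\le\Upsilon\|v\|_z$ for all $v$. If $r>0$, then $z''=z+(z-z^\circ)/r$ lies in $\Z$, and $z=(rz''+z^\circ)/(1+r)$. By convexity, $\Z$ contains the ball of radius $\sigma/(1+r)$ about $z$. This is also true if $r=0$. For $v$ of this length, the second part of (P3) applies to one of $z\pm v$, and gives $\|v\|_z\le3\nu$.

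(b) The dual form of (a) is $c\|p\|_z^*\le\|p\|\le C(1+r)\|p\|_z^*$. It gives $\|\nabla\phi(z^\circ)\|\le C$ and $\|\nabla\phi(z)\|\le C(1+r)$. This proves the first bound, and also the second when $r>1/2$. When $r\le1/2$, integrating (P1) along the segment from $z$ to $z^\circ$ gives $\|\nabla\tphi(z)\|_z^*\le4r$, and the second bound follows. The third bound is (P2).

(c) Let $y=z'-z$. By (P3) at the midpoint, $\nabla\phi(z+y/2)^\top y\le2\nu$. By (P2), $(\nabla\phi(z+y/2)-\nabla\phi(z))^\top y\ge\|y\|_z-2$. Subtracting, and using $|\nabla\phi(z^\circ)^\top y|\le C$, completes the proof. \qed

\section{Proofs of Results in Section \ref{sec:4.1}}\label{app:B}

In several proofs we fix a stage $j$ and use the weights $\psi_k=e^{-\gamma|k-j|}$, with $0<\gamma\le1/t$ chosen separately in each proof. They satisfy $|\psi_k-\psi_{k-1}|\le2\gamma\psi_k$. Until $\gamma$ has been fixed, the constants $C$ do not depend on it.

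\subsection{Proof of Lemma \ref{lem:bounds}}

Let $v=z-z^\circ$, $r_k=\|v_k\|_{z_k}$, and $m_k=r_k^2/(1+r_k)$. Then
\begin{equation}\label{equ:rm}
r_k(r_k\wedge1)\le2m_k,\qquad r_k\le1+m_k,\qquad\|v_k\|\le C(r_k\wedge1).
\end{equation}
By Definition \ref{def:centered}, $\|p_k\|\le2\bmu_k$ and $|\bmu_k-\bmu_{k-1}|\le\eta$. By \eqref{equ:norm} and Lemma \ref{lem:barrier}(a), $\|e_k\|\le C(\sqrt\eta+\mu_kr_k)$. The residual equation is
\begin{equation}\label{equ:res}
\bmu_k\nabla g_k(z_k)+\mu_k\nabla\tphi_k(z_k)+(G^\top\lambda)_k=e_k+p_k .
\end{equation}
Together with Lemmas \ref{lem:mult} and \ref{lem:barrier}(b), it yields
\begin{equation}\label{equ:lam}
\|\lambda_{k-1}\|\le C\sum_{i\in[0,n),\ |i-k|\le t}\big(\bmu_i+\mu_ir_i+\sqrt\eta\big),\qquad k\in[0,n].
\end{equation}

We now multiply \eqref{equ:res} by $v_k$. Since $\sqrt\eta\le1/4$, we have $\sqrt\eta\,r_k\le m_k/2+\eta$, as one checks separately for $r_k\le1$ and $r_k\ge1$. Thus \eqref{equ:norm} gives
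\[
e_k^\top v_k\le\sqrt\eta\,\big(\mu_kr_k+C\sqrt{\bmu_k}\big)\le\tfrac12\mu_km_k+C(\bmu_k+\eta).
\]
With Lemma \ref{lem:barrier}(b), we obtain
\begin{equation}\label{equ:test}
\tfrac12\mu_km_k\le C(\bmu_k+\eta)-(G^\top\lambda)_k^\top v_k .
\end{equation}

Next, we bound $\|\lambda_{k-1}\|\|v_k\|$. For $|i-k|\le t$, we have $\mu_i\le e\mu_k$. By \eqref{equ:rm},
\[
\mu_ir_i(r_k\wedge1)\le2\mu_i(m_i+m_k)\le C(\mu_im_i+\mu_km_k),\qquad
\sqrt\eta\,(r_k\wedge1)\le\eta+(r_k\wedge1)^2\le\eta+\bmu_k+2\mu_km_k .
\]
Hence \eqref{equ:lam} gives $\|\lambda_{k-1}\|\|v_k\|\le C\sum_{|i-k|\le t}(\bmu_i+\eta+\mu_im_i)$, with $i\in[0,n)$.

Sum \eqref{equ:test} over $[0,n)$ with the weights $\psi_k$, and apply \eqref{equ:parts}. The boundary terms vanish, since $v_0^x=0$ and either $v_n^x=0$ or $n=N$. We get
\[
\sum_k\psi_k\mu_km_k\le C\sum_k\psi_k(\bmu_k+\eta)+C\gamma\sum_k\psi_k\mu_km_k .
\]
Fix $\gamma$ so that the last coefficient is at most $1/2$. Since $\bmu_k\le\bmu_j+\eta|k-j|$, it follows that
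\[
\mu_jm_j\le C(\bmu_j+\eta)\qquad\text{for all }j<n .
\]
In particular, $\mu_j(1+r_j)\le C$. The first two claims now follow from \eqref{equ:lam} and Lemma \ref{lem:barrier}(a). If $\mu_j=1$ on $[n-t,n)$, then $m_j\le C\eta$ there, and so $r_j\le C\sqrt\eta$. The last claim is \eqref{equ:lam} with $k=n$. \qed

\subsection{Proof of Lemma \ref{lem:gap}}

Since $g_k$ is quadratic, \eqref{equ:res} gives
\[
\bmu_k\big(g_k(z_k)-g_k(z_k^\star)+\tfrac12\|y_k\|_{Q_k}^2\big)=-\bmu_k\nabla g_k(z_k)^\top y_k=\big(\mu_k\nabla\tphi_k(z_k)-e_k+(G^\top\lambda)_k-p_k\big)^\top y_k .
\]
By Lemma \ref{lem:barrier}(c), $\mu_k\nabla\tphi_k(z_k)^\top y_k\le C\mu_k-\mu_k\|y_k\|_{z_k}$. By \eqref{equ:norm},
\[
-e_k^\top y_k\le\mu_k\|y_k\|_{z_k}+\mu_k+\tfrac14\bmu_k\|y_k\|_{Q_k}^2 .
\]
This proves \eqref{equ:gap} with its left side multiplied by $\bmu_k=1-\mu_k$. That left side is at most $C$, so the factor can be removed at a cost of $C\mu_k$. \qed

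\subsection{Proof of Lemma \ref{lem:tangent}}

Take constant weights $\mu_k=\mu$. By Assumption \ref{ass:safe} and compactness, $\sum_{k<N}F_k$ has an interior minimizer subject to the dynamics. With its multipliers, this minimizer is centered on $[0,N)$, with $e_k=p_k=0$. Lemma \ref{lem:bounds} bounds the multipliers uniformly in $\mu$. By Lemma \ref{lem:barrier}(c),
\[
\big((1-\mu)\nabla g_k(z_k)+(G^\top\lambda)_k\big)^\top(z'-z_k)\ge-C\mu\qquad\text{for all }z'\in\Z_k .
\]
Let $\mu\to0$ along a convergent subsequence. The limit is feasible and satisfies the optimality condition \eqref{equ:kkt}. Its primal part is therefore the unique solution $z^\star$.

By convexity and \eqref{equ:kkt}, $g_k(z_k)-g_k(z_k^\star)\ge(G^\top\lambda^\star)_k^\top y_k$. In Class III we have $\|p_k\|^2\le\mu_k$, and so $|p_k^\top y_k|\le\frac\alpha8\|y_k\|^2+C\mu_k$. Inserting both bounds in \eqref{equ:gap} proves \eqref{equ:mono}.

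Sum \eqref{equ:mono} over $[0,n)$ with the weights $\psi_k$, and apply \eqref{equ:parts}. The left boundary term vanishes. The right one vanishes if $n=N$, and otherwise it is at most $C\psi_{n-1}=C\psi_{n-1}\mu_{n-1}$. Since $\lambda$ and $\lambda^\star$ are bounded,
\[
\sum_k\psi_k\|y_k\|^2\le C\sum_k\psi_k\mu_k+C\gamma\sum_k\psi_k\|y_k\| .
\]
Suppose $\eta\le\gamma/2$. Young's inequality and $\mu_k\le\mu_je^{\eta|k-j|}$ give
\[
\|y_j\|^2\le C\sum_k\psi_k(\mu_k+\gamma^2)\le C(\mu_j/\gamma+\gamma).
\]
Choose first $\gamma$, and then a constant $\mu_*>0$, so that $\|y_j\|\le\sigma/2$ whenever $\mu_j\le\mu_*$. Reduce $\eta_0$ to at most $\gamma/2$.

Let $v\in\T_j$. If $\mu_j\le\mu_*$, every constraint with $c_{j,i}^\top v\ne0$ has slack at least $\sigma/2$ at $z_j$. Hence $\|v\|_{z_j}^2\le4\nu\|v\|^2/\sigma^2$. If $\mu_j>\mu_*$, then \eqref{equ:tangent} follows from Lemma \ref{lem:bounds}. \qed

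\section{Proofs of Results in Section \ref{sec:4.2}}\label{app:C}

\subsection{Proof of Theorem \ref{thm:step}}

All weights, norms, and residuals refer to round $\tau$, before the step. Sums run over $[n_1,n_2)$. The blocks $\nabla^2F_k$ are positive definite, and the constraints of \eqref{equ:newton} are independent by Lemma \ref{lem:mult}. So the solution exists and is unique.

\noindent{\bf Step 1: the residual after the shift.} Let $\varepsilon_k=\|R_k\|_{[k]}^*/\mu_k$. We claim that
\begin{equation}\label{equ:eps}
\varepsilon_k\le C\sqrt\eta/\ell_k,\qquad k\in[n_1,n_2).
\end{equation}
Suppose stage $k$ was in the previous horizon, with weight $\mu_k^-$ and residual $e_k$. Then
\[
R_k=e_k+(\mu_k^--\mu_k)\big(\nabla g_k(z_k)-\nabla\tphi_k(z_k)\big).
\]
By \eqref{equ:slow}, $\mu_k^-\le2\mu_k$ and $0\le\mu_k^--\mu_k\le C\eta\mu_k/\ell_k$. Lowering the weight increases the local norm, and so it decreases the dual norm. Both gradients have dual norm at most $C$ by Lemma \ref{lem:barrier}. This proves \eqref{equ:eps} for such $k$.

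For a new stage $k=\tau+M-1$, we have $z_k=z_k^\circ$, $\mu_k=\ell_k=1$, and $\lambda_k=0$. Thus $R_k=(\lambda_{k-1};0)$. The last $t$ stages of the previous horizon had weight one, so \eqref{equ:eps} follows from the last claim of Lemma \ref{lem:bounds}.

\noindent{\bf Step 2: the multiplier step.} We claim that, for a constant $\rho_1\in(0,1)$,
\begin{equation}\label{equ:dlam}
\|\Delta\lambda_{k-1}\|\le Ch_k\sum_i\rho_1^{|i-k|}(\delta_i+\varepsilon_i),\qquad k\in[n_1\vee1,n_2).
\end{equation}
The first equation of \eqref{equ:newton} gives
\begin{equation}\label{equ:dual}
|(G^\top\Delta\lambda)_i^\top v|\le(\delta_i+\varepsilon_i)\,\mu_i\|v\|_{[i]}\qquad\text{for all }v.
\end{equation}
The bounds on $\|v\|_{z_i}$ in Lemmas \ref{lem:bounds} and \ref{lem:tangent} remain valid after the weights are lowered. They hold at a new stage by Lemma \ref{lem:barrier}(a). By \eqref{equ:norm}, we therefore have $\mu_i\|v\|_{[i]}\le C\|v\|$ for all $v$. Lemma \ref{lem:mult} then yields
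\begin{equation}\label{equ:dlam0}
\|\Delta\lambda_{k-1}\|\le C\sum_{|i-k|\le t}(\delta_i+\varepsilon_i),\qquad k\in[n_1,n_2].
\end{equation}
This proves \eqref{equ:dlam} in Classes I and II, with $\rho_1=1/2$.

In Class III, \eqref{equ:norm} and \eqref{equ:tangent} give the better bound $\mu_i\|v\|_{[i]}\le C\sqrt{\mu_i}\|v\|$ for $v\in\T_i$. Take the vectors $v_i$ of Assumption \ref{ass:cq}, with $\xi$ a unit vector in the direction of $\Delta\lambda_{k-1}$. Applying \eqref{equ:parts} on $[k,n_2)$ with unit weights, and then \eqref{equ:dual}, we get
\[
\|\Delta\lambda_{k-1}\|\le C\sum_{i\ge k}\rho^{i-k}\sqrt{\mu_i}\,(\delta_i+\varepsilon_i)+C\rho^{n_2-k}\|\Delta\lambda_{n_2-1}\| .
\]
The last term is zero if $n_2=N$. Otherwise the last $t$ stages have weight one, and \eqref{equ:dlam0} bounds this term by $C\sum_i\rho^{|i-k|}\sqrt{\mu_i}(\delta_i+\varepsilon_i)$. Finally, $\sqrt{\mu_i}\le\sqrt{\mu_k}\,e^{\eta|i-k|/2}$. So \eqref{equ:dlam} holds with $\rho_1=\sqrt\rho$, provided $e^{\eta_0}\rho\le1$.

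\noindent{\bf Step 3: the state step.} Lemma \ref{lem:barrier}(a) gives $\|\Delta z_k\|\le C\delta_k$. In Classes II and III, we also have
\[
\delta_k^2\ge c\,(1+\bmu_k/\mu_k)\|\Delta x_k\|^2=c\|\Delta x_k\|^2/\mu_k .
\]
The product $\mu_k\ell_k$ equals $1$, $\sqrt{\mu_k}$, and $\mu_k$ in the three classes. Hence, in every class,
\begin{equation}\label{equ:dx}
h_k\|\Delta x_k\|\le C\mu_k\ell_k\delta_k .
\end{equation}

\noindent{\bf Step 4: a weighted estimate.} Fix $j$. Let $W_k=e^{-\gamma D(j,k)}$ and $w_k=W_k/\mu_k$, where $2\eta\le\gamma\le1/2$. By \eqref{equ:slow}, $|\log(\mu_k/\mu_{k-1})|\le\eta/\ell_k$. Therefore $|w_k-w_{k-1}|\le4\gamma w_k/\ell_k$.

Multiply the first equation of \eqref{equ:newton} by $w_k\Delta z_k$, sum over $k$, and apply \eqref{equ:parts}. The boundary terms vanish. By \eqref{equ:dlam} and \eqref{equ:dx},
\[
\sum_kW_k\delta_k^2\le\sum_kW_k\varepsilon_k\delta_k+C\gamma\sum_kW_k\delta_k\sum_i\rho_1^{|i-k|}(\delta_i+\varepsilon_i),
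\]
where $C$ does not depend on $\gamma$. Write $\|\delta\|_W^2=\sum_kW_k\delta_k^2$, and take $\gamma$ so small that $\rho_1e^{\gamma/2}\le(1+\rho_1)/2$. Since $W_k\le W_ie^{\gamma|i-k|}$, Young's convolution inequality gives
\[
\|\delta\|_W^2\le\|\varepsilon\|_W\|\delta\|_W+C\gamma\|\delta\|_W\big(\|\delta\|_W+\|\varepsilon\|_W\big).
\]
Fix $\gamma$ so that $C\gamma\le1/2$, and reduce $\eta_0$ to at most $\gamma/2$. Then $\|\delta\|_W\le3\|\varepsilon\|_W$.

Since $\ell_k=\mu_k^{-\beta}$, we have $\ell_j\le\ell_ke^{\eta D(j,k)}$. By \eqref{equ:eps},
\[
\|\varepsilon\|_W^2\le C\eta\sum_k\frac{W_k}{\ell_k^2}\le\frac{C\eta}{\ell_j}\sum_k\frac{e^{-\gamma D(j,k)/2}}{\ell_k}.
\]
As $k$ moves away from $j$, the distance $D(j,k)$ increases by at least $1/\ell_k$ on reaching $k$, because $\ell_k$ is nonincreasing in $k$. The last sum is thus at most $1+2\int_0^\infty e^{-\gamma s/2}\,ds\le C$. This proves \eqref{equ:local}.

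In particular, $\delta_i+\varepsilon_i\le C\sqrt\eta$ for all $i$. The bound on $\Delta\lambda_{\tau-1}$ is then \eqref{equ:dlam} with $k=\tau$. \qed

\subsection{Proof of Theorem \ref{thm:stable}}

We use induction on $\tau$. For $\tau=t-M$, the stages in $[0,t)$ have weight one, and the initial pair $(z^\circ,0)$ has zero residual there. This is the base case.

Suppose the claim holds after round $\tau-1$. By Theorem \ref{thm:step}, $\delta_k^2\le C\eta/\ell_k$ in round $\tau$. For small $\eta_0$, this gives $\delta_k\le1/2$. By (P1) applied to $F_k/\mu_k$, the new iterate is interior. By \eqref{equ:newton}, its residual at a stage $k\in[n_1,n_2)$ is
\[
e_k=\int_0^1\big(\nabla^2F_k(z_k+s\Delta z_k)-\nabla^2F_k(z_k)\big)\Delta z_k\,ds .
\]
By (P1), the dual norm of $e_k/\mu_k$ at the old point is at most
\[
\delta_k\int_0^1\big((1-s\delta_k)^{-2}-1\big)\,ds=\frac{\delta_k^2}{1-\delta_k}.
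\]
Passing to the new point multiplies this by at most $1/(1-\delta_k)$. Hence, at the new point,
\[
\|e_k\|_{[k]}^*\le4\mu_k\delta_k^2\le C\eta\,\mu_k/\ell_k\le\sqrt\eta\,\mu_k/\ell_k,
\]
provided $\eta_0$ is small.

The stages $k<n_1$ keep their values and their weight $\mu(M)\le1/2$. Among them, only the residual of stage $\tau-1$ changes, and only if $\tau\ge1$. We record this change as
\[
p_{\tau-1}=-(A_{\tau-1}^\top\Delta\lambda_{\tau-1};\ B_{\tau-1}^\top\Delta\lambda_{\tau-1}).
\]
Since $h_\tau=h_{\tau-1}$, Theorem \ref{thm:step} gives $\|p_{\tau-1}\|\le C\sqrt\eta\,h_{\tau-1}\le\eta^{1/4}h_{\tau-1}$ for small $\eta_0$. None of the constants depends on $\tau$ or $\eta$, so the induction closes. \qed

\section{Proofs of Results in Section \ref{sec:4.3}}\label{app:D}

We prove Theorem \ref{thm:rate}. Feasibility follows from Theorem \ref{thm:stable}. From now on, $c$ and $C$ may depend on $\eta$. Write $\mu_M=\mu(M)$. By \eqref{equ:mu}, it suffices to prove that the regret is at most $CN\mu_M$, and that $\|\hat z_k-z_k^\star\|^2\le C\mu_M$ in Class III.

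\subsection{Proof of Theorem \ref{thm:rate} in Class III}

After the last round, $z=\hat z$, all weights equal $\mu_M$, and $(z,\lambda)$ is centered on $[0,N)$. Let $y=z^\star-z$.

Let $v\in\T_i$. The points $z_i^\star\pm sv$ lie in $\Z_i$ for small $s$, so \eqref{equ:kkt} gives $(\nabla g_i(z_i^\star)+(G^\top\lambda^\star)_i)^\top v=0$. Subtracting this from \eqref{equ:res}, we obtain
\[
\big(G^\top(\lambda-\lambda^\star)\big)_i^\top v=\big(e_i+p_i+Q_iy_i+\mu_M\nabla g_i(z_i)-\mu_M\nabla\tphi_i(z_i)\big)^\top v .
\]
By \eqref{equ:norm}, \eqref{equ:tangent}, and Lemma \ref{lem:barrier}(b), the right side is at most $C(\sqrt{\mu_M}+\|y_i\|)\|v\|$ in absolute value. Applying \eqref{equ:parts} to the vectors of Assumption \ref{ass:cq} yields
\[
\|\lambda_{k-1}-\lambda_{k-1}^\star\|\le C\sqrt{\mu_M}+C\sum_{i\ge k}\rho^{i-k}\|y_i\|,\qquad k\in[1,N).
\]

Now sum \eqref{equ:mono} with the weights $\psi_k=e^{-\gamma|k-j|}$, and apply \eqref{equ:parts}. There are no boundary terms. If $\rho e^{\gamma/2}\le(1+\rho)/2$, the last display and Young's convolution inequality give
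\[
\sum_k\psi_k\|y_k\|^2\le C\mu_M\sum_k\psi_k+C\gamma\sum_k\psi_k\|y_k\|^2 .
\]
Fixing $\gamma$ small gives $\|y_j\|^2\le C\mu_M$ for every $j$, which is \eqref{equ:super}.

Finally, sum \eqref{equ:gap} over all $k$. The multiplier terms cancel by \eqref{equ:parts}, and $|p_k^\top y_k|\le C\mu_M$. Hence the regret is at most $CN\mu_M$. \qed

\subsection{Proof of Theorem \ref{thm:rate} in Classes I and II}

Call a stage \emph{old} in a round if it lies in $[n_1,n_2)$ and has age at least $M/2$. By \eqref{equ:mu} and \eqref{equ:M}, an old stage satisfies
\begin{equation}\label{equ:old}
cM\le\ell_k\le CM,\qquad\mu_k\le C\mu_M .
\end{equation}
Any two old stages thus have $D(j,k)\le C$. By \eqref{equ:local}, $\sum_{\rm old}\delta_k^2\le C/M$. The Cauchy--Schwarz inequality gives, in every round,
\begin{equation}\label{equ:sum}
\sum_{\rm old}\delta_k\le C .
\end{equation}

For $a\in[0,M]$, define
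\[
\theta(a)=0\vee\big((a-M/2)\wedge(M-a)\big),\qquad\Theta=\sum_{a}\theta(a)^2,\qquad\pi(a)=\frac{\theta(a)^2}{\Theta},\qquad\chi(a)=\sum_{a'<a}\pi(a').
\]
Then $\Theta\ge cM^3$, $\pi(a)\le C/M$, $\chi(M)=1$, and $\pi(a)=\chi(a)=0$ for $a\le M/2$. Let $z_k^a$ be the value of stage $k$ after the round in which it reaches age $a$, so that $z_k^M=\hat z_k$. Summation by parts in the age gives
\begin{equation}\label{equ:age}
g_k(\hat z_k)-g_k(z_k^\star)=\sum_{M/2<a\le M}\pi(a)\big(g_k(z_k^a)-g_k(z_k^\star)\big)+\sum_{M/2<a\le M}\chi(a)\big(g_k(z_k^a)-g_k(z_k^{a-1})\big).
\end{equation}
We sum \eqref{equ:age} over $k$ and group the terms by the round $\tau=k+a-M$. There are at most $N+M\le2N$ rounds. It therefore suffices to show that, in each round, each of the two sums contributes at most $C\mu_M$. Fix a round, and let $\theta_k,\pi_k,\chi_k$ be the values at the age of stage $k$.

\noindent{\bf The first sum.} Let $(z,\lambda)$ be the pair after the round, and let $y=z^\star-z$. If $\pi_k>0$, then stage $k$ is old and $p_k=0$. Sum \eqref{equ:gap} over $[0,n_2)$ with the weights $\pi_k$, and apply \eqref{equ:parts}. The boundary terms vanish, because $y_0^x=0$ and either $\pi_{n_2-1}=0$ or $n_2=N$.

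The multipliers are bounded by Lemma \ref{lem:bounds}. Also $|\pi_k-\pi_{k-1}|\le(2\theta_k+1)/\Theta$, and this difference is zero outside $[n_1,n_2)$. With $\alpha=0$ in Class I, we obtain
\[
\sum_k\pi_k\big(g_k(z_k)-g_k(z_k^\star)\big)\le C\mu_M+\frac1\Theta\sum_{k\in[n_1,n_2)}\Big(C(2\theta_k+1)\|y_k^x\|-\frac\alpha4\theta_k^2\|y_k^x\|^2\Big).
\]
In Class I, each summand is at most $CM$, so the last term is at most $C/M\le C\mu_M$. In Class II, completing the square in $\theta_k\|y_k^x\|$ shows that each summand is at most $C$. The last term is then at most $C/M^2\le C\mu_M$.

\noindent{\bf The second sum.} Now let $z$ be the iterate before the step, and let $\lambda^+=\lambda+\Delta\lambda$. Multiplying the first equation of \eqref{equ:newton} by $\Delta z_k$ gives
\[
\bmu_k\big(g_k(z_k+\Delta z_k)-g_k(z_k)\big)=\tfrac12\bmu_k\|\Delta z_k\|_{Q_k}^2-\mu_k\delta_k^2-\mu_k\nabla\tphi_k(z_k)^\top\Delta z_k-(G^\top\lambda^+)_k^\top\Delta z_k .
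\]
The first two terms on the right have a nonpositive sum. The third is at most $C\mu_k\delta_k$ by Lemma \ref{lem:barrier}(b). Since $|g_k(z_k+\Delta z_k)-g_k(z_k)|\le C\delta_k$, removing the factor $\bmu_k$ costs another $C\mu_k\delta_k$. Therefore,
\[
g_k(z_k+\Delta z_k)-g_k(z_k)\le C\mu_k\delta_k-(G^\top\lambda^+)_k^\top\Delta z_k .
\]
Sum this over $[n_1,n_2)$ with the weights $\chi_k$, and apply \eqref{equ:parts}. The boundary terms vanish by \eqref{equ:newton}. We have $\|\lambda_k^+\|\le C$, and $|\chi_k-\chi_{k-1}|=\pi_k\le C/M$ for $k>n_1$. By \eqref{equ:dx} and \eqref{equ:old}, $\|\Delta x_k\|\le CM\mu_M\delta_k$ at old stages. Using \eqref{equ:sum}, we conclude that
\[
\sum_{k\in[n_1,n_2)}\chi_k\big(g_k(z_k+\Delta z_k)-g_k(z_k)\big)\le C\mu_M\sum_{\rm old}\delta_k\le C\mu_M .
\]
This completes the proof. \qed

\end{document}
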